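# RULING OUT APPROXIMATE COLLAPSIBILITY FOR MULTINOMIAL GRAPHICAL MODELS WITH SUFFICIENTLY MANY LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal set onto which a graphical model can be collapsed retains all the information about given variables of interest. We ask whether a smaller set can retain part of it. For multinomial models in which a variable of degree $d$ has at least $2^d$ levels, we prove a zero–one law: the worst-case asymptotic efficiency of a set of variables is one if it contains the minimal set, and zero otherwise. We then show that on every bounded-degree expander with $n$ vertices, with a sufficiently large fixed number of levels, the loss persists throughout a parameter box of fixed width, in which interactions are bounded and correlations decay exponentially. There, every marginal submodel on at most $cn$ variables has efficiency near zero for a certain function of two variables. At almost every point of the box, so does every regular estimator that uses at most $c\log n$ variables.

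## 1. Introduction and preliminaries

A large graphical model is often fitted for the sake of a small set $A$ of variables. Asmussen and Edwards [3] and Frydenberg [7] characterized the sets $B$ whose whole fitted margin can be obtained from the induced submodel. Madigan and Mosurski [12] asked for the smallest such set containing $A$. Wang, Guo and He [19] proved that this set is unique for every undirected graph and gave an algorithm for it; see [9] for a recent one. Their aim was the smallest submodel that keeps all the information about $A$.

These results do not say how much is lost about the margin of $A$ when the minimal set is not used. The question matters because the minimal set is often the whole graph. This happens whenever the graph has no complete separator and $A$ is not complete. The usual remedy is to fit a submodel on a neighborhood of $A$. Massam and Wang [13] and Meng et al. [14] proved that the asymptotic variances of the resulting parameter estimates decrease as the neighborhood grows. In most of their experiments two hops nearly match the full model, although [13] reports a visible gap on a random graph.

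We show that such a reduction cannot be guaranteed. Theorem 2.1 says that, with enough levels, omitting any one variable of the minimal set can cost almost all the information. Theorem 3.1 gives a loss of the same size that is stable under perturbation of every parameter. On expanders, it affects every submodel with fewer than a fixed fraction of the variables.

Two related results concern different problems. Guo, Perković and Rotnitzky [8] determine which variables are needed for full efficiency when estimating a causal effect in a directed graph. El Alaoui and Montanari [6] show that local recovery of hidden labels, with a little side information, is optimal on amenable graphs but can fail on random regular graphs.

We now fix notation. Let $G=(V,E)$ be a finite graph. We write $G(B)$ for an induced subgraph, $\partial C$ for the set of vertices outside $C$ with a neighbor in $C$, and $d(v)$ for the degree of $v$. A *separation* is a pair $(V_1,V_2)$ with union $V$ and no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Its *order* is $|V_1\cap V_2|$.

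The variable $X_v$ has levels $0,\dots,q_v-1$, where $q_v\ge2$. Let $\phi=(\phi_\alpha)$ list the indicators $1\{x_Q=i_Q\}$, where $Q$ is nonempty and complete and $i_Q$ has no zero entry. The multinomial graphical model consists of the distributions $P_\theta\propto\exp(\theta\cdot\phi)$. The span $T$ of $1$ and the $\phi_\alpha$ is the space of sums of functions of complete sets.

**Proposition 1.1** ([3], [19]). *The model is collapsible onto $B$ if and only if $\partial C$ is complete for every component $C$ of $G(V\setminus B)$. Every $A\subseteq V$ is contained in a unique smallest such set $\bar A$.*

For an arbitrary $B$, let $T_B$ be the space of sums of functions of $X_Q$, where $Q$ is a complete subset of $B$ or the boundary of a component of $G(V\setminus B)$. The *submodel on $B$* consists of the distributions of $X_B$ whose logarithms lie in $T_B$. It contains all marginals of the model. These marginals are dense in it when the discarded variables have enough levels, since each component can then carry a copy of its boundary.

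Let $A\subseteq B$, and let $f$ be a function of $X_A$. We estimate $E_\theta f$ from independent observations, whose number tends to infinity with $G$ fixed. Put
$$\tau_B(\theta,f)=\operatorname{Var}_\theta(\Pi_{T_B}f),\qquad \kappa_B(\theta,f)=\sup_{g\in T}\frac{\operatorname{Cov}_\theta(f,g)^2}{\operatorname{Var}_\theta E_\theta[g\mid X_B]},$$
where $\Pi$ is orthogonal projection in $L^2(P_\theta)$ and $0/0=0$.

Here $\tau_B$ is the asymptotic variance of the maximum-likelihood estimate in the submodel on $B$. A larger log-linear model on $B$ can only increase it. The number $\kappa_B$ is the Cramér–Rao bound for observations of $X_B$ when the whole graph and all the $q_v$ are known. It is a lower bound for the asymptotic variance of every regular estimator based on $X_B$, and it equals the variance of the projection of $f$ on $E_\theta[T\mid X_B]$. The *efficiency* of $B$ is $\tau_V/\kappa_B$, read as one if both vanish.

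**Lemma 1.2.** *Both $\tau_B$ and $\kappa_B$ are nonincreasing in $B\supseteq A$, and*
$$\tau_V=\kappa_V\le\kappa_B\le\tau_B\le\operatorname{Var}_\theta f .$$
*If $\bar A\subseteq B$, then $\tau_B=\tau_V$.*

*Proof.* Let $A\subseteq B'\subseteq B$. Each generating set of $T_B$ is a complete subset of $B'$ or lies in $C\cup\partial C$ for a component $C$ of $G(V\setminus B')$. The Markov property gives $E[T_B\mid X_{B'}]\subseteq T_{B'}$. Hence $f-\Pi_{T_{B'}}f$ is orthogonal to $T_B$, and $\tau_B\le\tau_{B'}$. The inclusion $E[T\mid X_B]\subseteq T_B$ gives $\kappa_B\le\tau_B$. Monotonicity of $\kappa_B$ follows from its definition. Finally, $T_{\bar A}\subseteq T$, so $\tau_{\bar A}\le\tau_V$. □

## 2. A zero–one law for the minimal set

**Theorem 2.1.** *Let $G$ be any graph, suppose that $q_v\ge2^{d(v)}$ for all $v$, and let $A\subseteq B\subseteq V$.*

(i) *If $\bar A\subseteq B$, then $\kappa_B(\theta,f)=\tau_V(\theta,f)$ for all $\theta$ and all functions $f$ of $X_A$.*

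(ii) *Otherwise, for every $\varepsilon>0$ there are a parameter $\theta$ and a $\pm1$-valued function $f$ of $X_A$ such that*
$$\tau_V(\theta,f)\le\varepsilon,\qquad \kappa_B(\theta,f)\ge1-\varepsilon .$$

Thus $\bar A$ is also the unique smallest superset of $A$ whose efficiency is bounded away from zero. In case (ii), no regular estimator based on $X_B$ does appreciably better than the sample mean of $f$, which ignores the graph.

The proof borrows from private message transmission [5] the idea of splitting a bit among several paths. Here every complete set plays the role of an eavesdropper.

*Proof.* Part (i) follows from Lemma 1.2. For (ii), choose $w\in\bar A\setminus B$.

Give each vertex $v$ a spin $\sigma_{v,e}=\pm1$ for every incident edge $e$. To do so, map the levels of $X_v$ onto $\{\pm1\}^{d(v)}$, and choose a positive distribution $\nu_v$ on the levels that makes the spins uniform. Write $\pi_v=\prod_{e\ni v}\sigma_{v,e}$. For $t,\eta\ge0$, the distribution proportional to
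$$\prod_v\nu_v(x_v)\,\exp\Big(t\sum_{v\notin A\cup\{w\}}\pi_v+t\sum_{e=uv\not\ni w}\sigma_{u,e}\sigma_{v,e}+\eta\sum_{e=uw}\sigma_{u,e}\sigma_{w,e}\Big)$$
belongs to the model. Put
$$f=\prod_{v\in A}\pi_v,\qquad g=\prod_{e=uw}\sigma_{u,e}.$$

First let $\eta=0$. Let $Q$ be complete, and let $C$ be the component containing $w$ after $Q\setminus\{w\}$ is deleted. Its boundary is complete, so the model is collapsible onto $V\setminus C$. Since $w\in\bar A$, the set $C$ must meet $A$.

Take a path in $C$ from $w$ to $A$ that meets $A$ only at its end. For each edge of the path, reverse both of its spins, except for the spin at $w$. This preserves the law of the spins, fixes all spins in $Q$, and reverses both $f$ and $g$. Given the spins, the $X_v$ are independent, and the law of each depends only on its own spins. Therefore $E[f\mid X_Q]=0$ and $Ef=Eg=0$. As $Q$ was arbitrary, $\tau_V=0$.

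Suppose that every term multiplied by $t$ equals $+1$. The product of all spins outside $w$ is then $f$ when grouped by vertices and $g$ when grouped by edges. This event is nonempty, so its probability tends to one as $t\to\infty$. Fix $t$ so that $(E fg)^2\ge1-\varepsilon$.

Now take $\eta>0$ so small that $\tau_V\le\varepsilon$, which is possible by continuity. Summing over $X_w$ produces the constant factor $(\cosh\eta)^{d(w)}$, so the law of $X_{V\setminus\{w\}}$ is unchanged. Moreover, $\pi_w\in T$ and
$$E[\pi_w\mid X_{V\setminus\{w\}}]=(\tanh\eta)^{d(w)}g .$$
Hence $\kappa_B\ge\kappa_{V\setminus\{w\}}\ge(Efg)^2\ge1-\varepsilon$. □

To illustrate, take the complete bipartite graph with parts $\{a,b,w\}$ and $\{u,v\}$, with eight levels per variable, and let $A=\{a,b\}$. The vertex $w$ lies on no induced path between $a$ and $b$, and it is separated from $A$ by $\{u,v\}$. Nevertheless $w\in\bar A$, so the other four variables have worst-case efficiency zero.

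## 3. A stable lower bound on expanders

The distribution in Theorem 2.1 depends on the omitted variable, has large interactions, and lies close to a point of symmetry. On expanders the loss needs none of these features.

We call a nonempty graph $H$ an *$(h,K)$-expander*, for a positive integer $K$, if the following hold.

**(E1)** Every set $U$ of at most $K$ vertices has at least $h|U|$ edges leaving it.

**(E2)** Every partition into two sets of more than $K$ vertices has at least $hK$ crossing edges.

A graph with $n$ vertices and edge expansion $h$ is an $(h,\lfloor n/2\rfloor)$-expander. We now state the main result.

**Theorem 3.1.** *Given $\Delta\ge3$ and $0<h\le1$, there are integers $q_0,\rho$ with the following property. For $q\ge q_0$ and $\varepsilon>0$, there are positive constants $\beta,\delta,c_1,C_1$ and a map $\chi$ from the $q$ levels to $\{\pm1\}$, all depending only on $\Delta,h,q,\varepsilon$, for which the statements below hold.*

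*Let $G$ have maximum degree at most $\Delta$ and $q$ levels per variable, and let it contain an $(h,K)$-expander $H$ as a subgraph. Then there is $\theta^*$ with $\|\theta^*\|_\infty\le\beta$ such that, for every $\theta$ with $\|\theta-\theta^*\|_\infty\le\delta$ and all $a,b\in V(H)$ at distance at least $\rho$ in $G$, the function $f=\chi(X_a)\chi(X_b)$ satisfies:*

(i) *$\tau_V(\theta,f)\le\varepsilon$;*

(ii) *$\tau_B(\theta,f)\ge1-\varepsilon$ for every $B\supseteq\{a,b\}$ with $|B|\le hK/(4\Delta)$;*

(iii) *if $\theta$ lies outside a Lebesgue null set, $\kappa_B(\theta,f)\ge1-\varepsilon$ for every $B\supseteq\{a,b\}$ with $|B|\le c_1\log K$.*

*Throughout the same box, for all $u,v\in V$ and all functions $g,g'$ bounded by one in absolute value,*
$$|\operatorname{Cov}_\theta(g(X_u),g'(X_v))|\le C_1e^{-\operatorname{dist}(u,v)}.\tag{3.1}$$

The set $B$ need not be a neighborhood of $\{a,b\}$, and it may be chosen with knowledge of $\theta$.

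The parameter $\theta^*$ comes from a sparse linear code, in the spirit of expander codes [18]. It is known that, in Gibbs distributions of such codes, a variable can be strongly correlated with a distant boundary [15], [16]. We need this effect on an arbitrary expander and under arbitrary small perturbations. For that purpose, we require both the check matrix and its transpose to expand.

Let $d_H$ denote degree in $H$. Consider block vectors $x=(x_v)_{v\in V(H)}$ with $x_v\in\mathbb F_2^{\ell d_H(v)}$, and $y=(y_e)_{e\in E(H)}$ with $y_e\in\mathbb F_2^r$. We write $\|x\|$ and $\|y\|$ for the numbers of nonzero blocks, and $\mathbf e_v$ for the unit vector of the first bit at $v$.

**Lemma 3.2.** *There are positive integers $\ell,r$ and a number $\gamma>0$, depending only on $\Delta$ and $h$, such that every $(h,K)$-expander of maximum degree at most $\Delta$ carries a linear map*
$$(Mx)_e=M_{e,u}x_u+M_{e,v}x_v\qquad(e=uv)$$
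*with the following properties:*

(M1) *$\|Mx\|\ge\gamma\|x\|$ whenever $\|x\|\le K$;*

(M2) *$\|M^{\mathsf T}y\|\ge\gamma\|y\|$ for every $y$;*

(M3) *no $\mathbf e_v$ lies in the image of $M^{\mathsf T}$.*

**Construction.** Put $q_0=2^{\ell\Delta}$. Map the $q$ levels onto $\mathbb F_2^{\ell\Delta}$, and fix a positive distribution on the levels that makes these bits uniform. Let $\nu$ be its product over $V$, and let $\chi$ be $(-1)$ raised to the first bit.

For $v\in V(H)$, call the first $\ell d_H(v)$ bits of $X_v$ its *code bits*. Write $\tilde X$ for the vector of all code bits, and define
$$P_{\theta^*}(x)\propto\nu(x)\exp(-t\|M\tilde x\|),\tag{3.2}$$
where $t$ is a large constant. Each term in the exponent depends on one edge. Thus (3.2) belongs to the model, and $\|\theta^*\|_\infty$ is bounded in terms of $\Delta,h,q,t$.

We prove Lemma 3.2 and the validity of this construction in Section 6.

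## 4. Examples of graphs without small efficient submodels

If $G$ itself has $n$ vertices and edge expansion $h$, take $H=G$. Theorem 3.1 then applies to every pair of vertices at distance at least $\rho$. A submodel needs a number of variables linear in $n$ before it improves appreciably on the sample mean. The full model, meanwhile, reduces the variance to $\varepsilon$.

The same happens with binary variables on suitable bounded-degree graphs. Take $q=q_0$, replace each vertex by a complete set of $\ell\Delta$ binary variables, and join the sets of adjacent vertices completely. The family of distributions is unchanged, and the change of parameters is bounded in the maximum norm in both directions. Any $k$ binary variables lie in at most $k$ of the original ones, so Lemma 1.2 transfers the bounds.

Global expansion is not needed. A class of graphs is *hyperfinite* if for every $\varepsilon_0>0$ there is $K$ such that each member can be split into components of size at most $K$ by deleting at most a fraction $\varepsilon_0$ of its vertices.

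**Corollary 4.1.** *Let $\mathcal G$ be a bounded-degree class that is not hyperfinite. There are $q,\rho$ and $c>0$ such that, for every $\varepsilon>0$, there are $\beta,\delta>0$ with the following property.*

*For every $k$, some $G\in\mathcal G$, with $q$ levels per variable, has a parameter $\theta^*$ with $\|\theta^*\|_\infty\le\beta$ and at least $c|V|$ vertices $a$, each with a partner $b$ at distance $\rho$, such that*
$$\tau_V(\theta,f)\le\varepsilon,\qquad\kappa_B(\theta,f)\ge1-\varepsilon$$
*for $f=\chi(X_a)\chi(X_b)$, almost every $\theta$ with $\|\theta-\theta^*\|_\infty\le\delta$, and every $B\supseteq\{a,b\}$ of size at most $k$.*

*Proof.* Let hyperfiniteness fail for $\varepsilon_0<1$, and put $h=\varepsilon_0/4$. For large $K$, take a graph $G$ with $n$ vertices that cannot be split as required. Repeat the following operations as long as possible.

- If a set violates (E1), mark the edges leaving it and delete the set.
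- If a partition of a component violates (E2), mark and delete the crossing edges.

The sum of $\max(|D|-K,0)$ over the components $D$ never increases, and the second operation lowers it by at least $K$. That operation therefore occurs at most $n/K$ times, and at most $2hn$ edges are marked in all.

Removing from $G$ the surviving vertices and one end of each marked edge leaves components of size at most $K$. Hence more than $\varepsilon_0n/2$ vertices survive. They form disjoint $(h,K)$-expanders.

Use (3.2) with the direct sum of their matrices. This sum satisfies (M1)–(M3). Steps 1–3 of Section 6 use no other property of $H$, and Step 4 can be applied to the expander containing $a$ and $b$. For large $K$, each of these expanders is connected and is not contained in a ball of radius $\rho$ in $G$. So each of its vertices has a partner in it at distance exactly $\rho$. Finally, take $K$ with $c_1\log K\ge k$. □

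## 5. Marginal likelihood when the numbers of levels are known

Part (iii) of Theorem 3.1 allows estimators that exploit the exact form of the marginal model. We show that, for almost every parameter, the discarded variables can imitate every interaction on a suitable separator.

**Proposition 5.1.** *Let $G$ and $H$ be as in Theorem 3.1. There is $c_1=c_1(\Delta,h,q)>0$ such that every nonempty $B$ with $|B|\le c_1\log K$ admits a separation $(V_1,V_2)$ with $B\subseteq V_1$, $|V_1\cap V(H)|\le K$, and the following property. For almost every $\theta$, every function of $X_S$, where $S=V_1\cap V_2$, belongs to $E_\theta[T\mid X_{V_1}]$.*

We need a form of a lemma of Robertson and Seymour [17], and we include their argument.

For a vertex set $Z$, a *$Z$-model* is a family of disjoint nonempty vertex sets $D_1,\dots,D_m$ such that each $D_i$ satisfies one of two conditions:

- every component of $D_i$ meets $Z$; or
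- $D_i$ is connected, avoids $Z$, and is adjacent to every other $D_j$.

A *$Z$-separation* is a separation $(V_1,V_2)$ with $Z\subseteq V_1$ and $D_j\subseteq V_2\setminus V_1$ for some $j$.

Given a $Z$-separation, put $S=V_1\cap V_2$. The sets $D_i\cap V_2$ form an $S$-model in $G(V_2)$. Indeed, they are nonempty because $D_j$ is adjacent to every other $D_i$. A component of $D_i\cap V_2$ that avoids $S$ is a component of $D_i$ that avoids $Z$, and so is all of $D_i$. Also, an $S$-separation $(W_1,W_2)$ of $G(V_2)$ gives the $Z$-separation $(V_1\cup W_1,W_2)$ of the same order. We call this passage to $G(V_2)$ *restriction*.

**Lemma 5.2** ([17]). *Suppose that a graph has a $Z$-model with $m\ge2|Z|$ sets and no $Z$-separation of order less than $|Z|$. Then it has pairwise disjoint connected sets $R_z\ni z$ for $z\in Z$ and $L_1,\dots,L_{m-2|Z|}$, with every $L_i$ adjacent to every $R_z$.*

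*Proof.* Use induction on the number of vertices, and put $k=|Z|$.

Suppose that some $Z$-separation of order $k$ has $V_2\ne V$. By Menger's theorem, $G(V_1)$ contains $k$ disjoint paths from $Z$ to $V_1\cap V_2$; otherwise there would be a smaller $Z$-separation. Restrict to $G(V_2)$, apply induction, and attach these paths.

We may therefore assume that $(Z,V)$ is the only $Z$-separation of order $k$. Suppose that some edge neither lies inside $Z$ nor joins two different $D_i$. Contracting it preserves a $Z$-model. A $Z$-separation of order less than $k$ in the contracted graph would lift to one of order $k$ with both ends of the edge in $V_1\cap V_2=Z$. This is impossible, so induction applies.

In the remaining case, every $D_i$ that avoids $Z$ is a single vertex. These vertices form a complete set $Q$ with $|Q|\ge m-k\ge k$, and all vertices outside $Z\cup Q$ are isolated. If some $Z_0\subseteq Z$ had a set $N$ of fewer than $|Z_0|$ neighbors in $Q$, then $(Z\cup N,V\setminus Z_0)$ would be a $Z$-separation of order less than $k$. By Hall's theorem, $Z$ can be matched into $Q$. Take the matched pairs as the $R_z$ and unmatched vertices of $Q$ as the $L_i$. □

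*Proof of Proposition 5.1.* Alon, Seymour and Thomas [1] proved that an $n$-vertex graph with no complete minor of order $m$ can be split into components of size at most $2n/3$ by deleting at most $m^{3/2}\sqrt n$ vertices. By iteration, it can be split into components of size at most $K$ by deleting at most
$$m^{3/2}nK^{-1/2}\sum_{j\ge0}(2/3)^{j/2}\le6m^{3/2}nK^{-1/2}$$
vertices. By (E1), such a splitting of $H$ must delete at least a fraction $h/(2\Delta)$ of its vertices. So $H$ has a complete minor of every order $m<(h/(12\Delta))^{2/3}K^{1/3}$.

Put $k=|B|$. If $c_1$ is small enough, we may take $m=\lceil2k+q^k+\Delta k/h\rceil$, and then $\Delta k<hK$. The branch sets of the minor form a $B$-model in $G$. Choose a $B$-separation $(V_1,V_2)$ of least order. Since $(B,V)$ is a $B$-separation, $|S|\le k$.

The set $D=V(H)\setminus V_1$ contains every branch set that avoids $S$. Thus $|D|\ge m-k>\Delta k/h$, while at most $\Delta k$ edges of $H$ leave $D$. Now (E1) gives $|D|>K$, and (E2) gives $|V_1\cap V(H)|\le K$.

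The last assertion is trivial if $S$ is empty. Otherwise, restriction and Lemma 5.2 give disjoint connected subsets of $V_2$: a set $R_s\ni s$ for each $s\in S$, and a set $L_i$ for each of the $q^{|S|}$ configurations $i$ of $X_S$. Every $L_i$ is adjacent to every $R_s$.

We claim that the $S$-marginals of the graphical model on $G(V_2)$ are dense in the probability simplex. As in [11], we use one hidden unit per configuration. Introduce the following nonnegative factors.

- Equality indicators along a spanning tree of each $R_s$ and each $L_i$. Let $y_i$ be the common value on $L_i$.
- The factor $1\{y_i=0\}+1\{y_i=1,\ x_s=i_s\}$ on one edge between $L_i$ and $R_s$.
- A weight $\lambda_i\ge0$ for $y_i=1$ at one vertex of $L_i$.

The resulting probability of $x_S=i$ is proportional to $1+\lambda_i$. Nonnegative factors are limits of positive ones, so the claim follows.

The set of these marginals is semialgebraic and dense, so it has interior. By Sard's theorem, the map from parameters to the $S$-marginal has a surjective derivative somewhere. By analyticity, it has one almost everywhere. If $\xi$ is supported on the parameters of $G(V_2)$, the derivative of the log marginal in direction $\xi$ is $E_\theta[\xi\cdot\phi\mid X_{V_1}]$ up to an additive constant. These conditional expectations and the constants therefore span all functions of $X_S$. □

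## 6. Validity of the construction

We first prove Lemma 3.2 and two further lemmas, and then prove Theorem 3.1 in steps. We repeatedly use the fact that a bounded-degree graph has at most $C^j$ connected sets of size $j$ through a given vertex, where $C$ depends only on the degree bound.

*Proof of Lemma 3.2.* Fix a rational $\omega\in(0,h/(4\Delta)]$. Put $\gamma=\omega/\Delta$ and $r=2\ell(1-\omega)$, with $\ell$ large and $r$ an integer. Choose all matrices $M_{e,v}$ independently and uniformly.

Distinct components of the support of $x$ meet disjoint sets of edges. Distinct components of the support of $y$ meet disjoint sets of vertices. It is therefore enough to consider connected supports.

For a connected vertex set $U$ of size $j\le K$, let $\mathcal E_U$ be the event that some $x$ with support $U$ violates (M1). Put $s=\sum_{v\in U}d_H(v)\le\Delta j$. By (E1), the number of edges meeting $U$ lies between $(s+hj)/2$ and $\Delta j$. For fixed $x$, the blocks of $Mx$ on these edges are independent and uniform. Hence
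$$\log_2\Pr(\mathcal E_U)\le\ell s+\Delta j-r\Big(\frac{s+hj}2-\gamma j\Big)
\le j\big(\Delta+\ell[\omega\Delta-(1-\omega)h+2\gamma]\big)\le j(\Delta-\ell\omega).$$

For a connected edge set $F$ of size $j$, let $\mathcal E_F$ be the event that some $y$ with support $F$ violates (M2) or has $M^{\mathsf T}y=\mathbf e_v$ for some $v$. For fixed $y$, the blocks of $M^{\mathsf T}y$ at the vertices of $F$ are independent and uniform. There are at most $2j$ such blocks. Each has at most $\ell\Delta$ bits, and together they have at least $2\ell j$ bits. Hence
$$\Pr(\mathcal E_F)\le2^{rj}\big(2^{2j}2^{-\ell(2-\Delta\gamma)j}+2j\,2^{-2\ell j}\big)\le2^{j(\Delta-\ell\omega)}.$$

An event of size $j$ depends on the matrices at no more than $2j$ vertices. At most $C^j$ events of size $j$ involve a given vertex, where $C=C(\Delta)\ge1$.

The Lovász local lemma [2] says that all events can be avoided if there are numbers $p_{\mathcal E}\in(0,1)$ with $\Pr(\mathcal E)\le p_{\mathcal E}\prod(1-p_{\mathcal E'})$, the product being over the other events that share a variable with $\mathcal E$. Take $p_{\mathcal E}=(4C)^{-j}$. These numbers sum to at most $1/3$ at each vertex, so the product is at least $4^{-j}$. The condition holds once $2^{\Delta-\ell\omega}\le1/(16C)$. □

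The next bound is standard. Its proof uses Besag's coding sets [4].

**Lemma 6.1.** *For every $\beta'$ there is $\lambda=\lambda(\Delta,q,\beta')>0$ such that $\operatorname{Var}_\theta(\xi\cdot\phi)\ge\lambda\|\xi\|_2^2$ for all $\xi$ whenever $\|\theta\|_\infty\le\beta'$.*

*Proof.* Partition $V$ into $\Delta+1$ independent sets. Given the variables outside one of them, those inside are independent and enter $\xi\cdot\phi$ additively. Therefore
$$(\Delta+1)\operatorname{Var}(\xi\cdot\phi)\ge\sum_vE\operatorname{Var}(\xi\cdot\phi\mid X_{V\setminus\{v\}}).$$
Every configuration of $\{v\}\cup\partial v$ has probability bounded below by a positive constant. The indicators that involve $v$ are linearly independent and vanish at $x_v=0$. So the term for $v$ is at least a positive constant times the sum of the squares of their coefficients. □

By (M2), $M$ is surjective, so $M\tilde X$ is uniform under $\nu$. For $e\in E(H)$, let $\mu_e$ be a signed measure of total mass one on $\mathbb F_2^r$. We require all of them to be probability measures, with at most one exception, which has total variation norm at most 3. Define
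$$E_\mu[\,\cdot\,]=\sum_s\prod_e\mu_e(s_e)\,E_\nu[\,\cdot\mid M\tilde X=s].$$
Expectation under (3.2) has this form, with $\mu_e(s_e)\propto\exp(-t1\{s_e\ne0\})$. By Fourier inversion,
$$E_\mu[g]=\sum_y\hat\mu(y)\,E_\nu\big[(-1)^{M^{\mathsf T}y\cdot\tilde X}g\big],\tag{6.1}$$
where $\hat\mu(y)=\prod_e\hat\mu_e(y_e)$, $\hat\mu_e(0)=1$ and $|\hat\mu(y)|\le3$.

Let $\mathcal F$ consist of the $\phi_\alpha$ and at most two further functions, each bounded by one in absolute value and depending on at most two variables. Put
$$\mathcal Z(z)=E_\mu\prod_{g\in\mathcal F}(1+z_gg).$$

**Lemma 6.2.** *There is $\delta_0=\delta_0(\Delta,h,q)\in(0,1]$ such that $\mathcal Z(z)\ne0$ for all complex $z$ with $\|z\|_\infty\le\delta_0$. If the further functions are $g(X_u)$ and $g'(X_v)$, then at any such $z$ with $z_g=z_{g'}=0$,*
$$|\partial_{z_g}\partial_{z_{g'}}\log\mathcal Z|\le\delta_0^{-2}e^{-\operatorname{dist}(u,v)}.$$

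*Proof.* Expanding the product and using (6.1) writes $\mathcal Z$ as a sum over pairs $(y,\Gamma)$, with $\Gamma\subseteq\mathcal F$, of the weights
$$W(y,\Gamma)=\hat\mu(y)\prod_{g\in\Gamma}z_g\;E_\nu\Big[(-1)^{M^{\mathsf T}y\cdot\tilde X}\prod_{g\in\Gamma}g\Big].$$
Call a nonempty pair $\pi=(y,\Gamma)$ a *polymer* if the edges supporting $y$ and the variable sets of the functions in $\Gamma$ form a connected hypergraph. Let $V(\pi)$ be its vertex set and $j(\pi)=\|y\|+|\Gamma|$ its size. Since $\nu$ is a product measure, $\mathcal Z$ is the sum, over families of vertex-disjoint polymers, of the products of their weights.

A weight vanishes unless every vertex with $(M^{\mathsf T}y)_v\ne0$ is a variable of some function in $\Gamma$. By (M2), a nonzero weight therefore requires $\gamma\|y\|\le(\Delta+1)|\Gamma|$. It follows that
$$|W(\pi)|\le3\,\delta_0^{\,\gamma j(\pi)/(\gamma+\Delta+1)}.$$
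At most $C^j$ polymers of size $j$ contain a given vertex, with $C=C(\Delta,h,q)$, and $|V(\pi)|\le(\Delta+1)j(\pi)$. For small $\delta_0$ we obtain
$$\sum_{\pi:\,v\in V(\pi)}|W(\pi)|\,e^{|V(\pi)|+j(\pi)}<1\qquad(v\in V).$$

Under this condition, the theorem of Kotecký and Preiss [10] gives $\mathcal Z\ne0$ and $\log\mathcal Z=\sum_{\mathcal C}\Phi(\mathcal C)$. The sum is over families of polymers that are connected through shared vertices. Each $\Phi(\mathcal C)$ is analytic in the weights of its members and depends on no others. For every polymer $\pi$,
$$\sum_{\mathcal C\text{ meeting }V(\pi)}|\Phi(\mathcal C)|\exp\Big(\sum_{\pi'\in\mathcal C}j(\pi')\Big)\le|V(\pi)|.$$

A family that involves both $g(X_u)$ and $g'(X_v)$ has total size at least $\operatorname{dist}(u,v)$. Taking $\pi=(0,\{g\})$ bounds the total contribution of these families by $e^{-\operatorname{dist}(u,v)}$. Cauchy's estimate in $z_g$ and $z_{g'}$ completes the proof. □

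It is important that $\delta_0$ does not depend on $t$. Since the $\phi_\alpha$ are indicators,
$$e^{\xi\cdot\phi}=\prod_\alpha\big(1+(e^{\xi_\alpha}-1)\phi_\alpha\big).$$
Thus Lemma 6.2 applies to the perturbation $\theta=\theta^*+\xi$ whenever $\|\xi\|_\infty\le\delta_0/2$. For real $\xi$, its second assertion is (3.1) with $C_1=\delta_0^{-2}$.

**Step 1: Violated checks are rare throughout the box.** Let $\xi$ be real with $\|\xi\|_\infty\le\delta_0/2$, and put $Z_s=E_\nu[e^{\xi\cdot\phi}\mid M\tilde X=s]>0$.

Suppose that $s$ and $s'$ differ only at the edge $e$. In Lemma 6.2, take point masses at the common values on the other edges. Let $\mu_e$ give mass $1/(1-\zeta)$ to $s_e$ and mass $-\zeta/(1-\zeta)$ to $s'_e$. For $0\le\zeta\le1/2$, its total variation norm is at most 3. Hence $Z_s-\zeta Z_{s'}\ne0$ on this interval, which gives $Z_{s'}<2Z_s$.

Call $e$ *violated* if $(M\tilde X)_e\ne0$. Since $P_\theta(M\tilde X=s)\propto e^{-t\|s\|}Z_s$, the conditional probability that $e$ is violated, given all other blocks of $M\tilde X$, is at most $p=2^{r+1}e^{-t}$. Therefore
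$$P_\theta(\text{every edge of }F\text{ is violated})\le p^{|F|}\qquad(F\subseteq E(H)).\tag{6.2}$$

**Step 2: An enclosing separator almost determines $f$.** Let $(V_1,V_2)$ be a separation with $a,b\in V_1$, and put $S=V_1\cap V_2$. Assume that the components of $a$ and $b$ in the subgraph of $H$ induced by $V_1\cap V(H)$ each have at most $K$ vertices.

Let $X$ and $X'$ have law $P_\theta$, agree on $V_2$, and be conditionally independent given $X_{V_2}$. Suppose that their code bits differ at $a$. Let $U$ be the component of $a$, in $H$, among the vertices at which their code bits differ. Then $|U|\le K$.

Let $x$ equal $\tilde X+\tilde X'$ on $U$ and zero elsewhere. On every edge meeting $U$, the vector $Mx$ agrees with $M\tilde X+M\tilde X'$, and it vanishes on the other edges. By (M1), one of $X,X'$ violates at least $\gamma|U|/2$ of the edges meeting $U$. By (6.2) and a union bound, the probability that the code bits differ at $a$ is at most
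$$2\sum_{j\ge1}C^j\,2^{\Delta j}p^{\gamma j/2}.$$
Fix $t$ so large that this is at most $\varepsilon/8$. This also fixes $\beta$. The same bound holds at $b$. By the Markov property,
$$E\operatorname{Var}(f\mid X_S)=E\operatorname{Var}(f\mid X_{V_2})=2\Pr\big(f(X)\ne f(X')\big)\le\varepsilon/2.\tag{6.3}$$

**Step 3: The full model gives a small variance.** Put $R=\lceil(\Delta+3)/\gamma\rceil$ and $\rho=2R+2$. We first show that $E_{\theta^*}[fg]=0$ for every function $g$ of a complete set $Q$.

A nonzero term in (6.1) for $E_{\theta^*}[fg]$ requires $M^{\mathsf T}y+\mathbf e_a+\mathbf e_b$ to vanish outside $Q$. By (M2), this forces $\|y\|\le R$. One of $a,b$, say $a$, is at distance greater than $R$ from $Q$ and from the other. The support of $y$ must meet $a$. Its component at $a$ stays within distance $R$ of $a$, so the restriction $y'$ of $y$ to that component satisfies $M^{\mathsf T}y'=\mathbf e_a$. This contradicts (M3).

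Now consider
$$\psi(\xi)=\frac{E_{\theta^*}[fe^{\xi\cdot\phi}]}{E_{\theta^*}[e^{\xi\cdot\phi}]}.$$
By Lemma 6.2, $\psi$ is holomorphic for $\|\xi\|_\infty\le\delta_0/2$. Adding $f$ to $\mathcal F$ shows that $1+z\psi(\xi)\ne0$ for $|z|\le\delta_0$. Hence $|\psi|\le1/\delta_0$.

We have just proved that $\psi(0)=0$ and $\nabla\psi(0)=0$. The Schwarz lemma, applied on complex lines, gives
$$|\psi(\xi)|\le4\|\xi\|_\infty^2/\delta_0^3 .$$
Let $\xi$ be real with $\|\xi\|_\infty\le\delta\le\delta_0/4$. Cauchy's estimate on a circle of radius $\delta$, in the direction of the sign vector of $\nabla\psi(\xi)$, gives $\|\nabla\psi(\xi)\|_1\le16\delta/\delta_0^3$.

For $\theta=\theta^*+\xi$, we have $\psi(\xi)=E_\theta f$ and $\nabla\psi(\xi)=\operatorname{Cov}_\theta(\phi,f)$. Lemma 6.1 with $\beta'=\beta+1$ yields
$$\tau_V(\theta,f)=\nabla\psi(\xi)^{\mathsf T}\operatorname{Cov}_\theta(\phi)^{-1}\nabla\psi(\xi)\le\frac{256\,\delta^2}{\lambda\delta_0^6}.$$
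Choose $\delta$ so small that this is at most $\varepsilon$ and that $(E_\theta f)^2\le\varepsilon/2$. This proves (i). Together with (6.3), it also gives
$$\operatorname{Var}_\theta E_\theta[f\mid X_S]\ge1-\varepsilon\tag{6.4}$$
for every separation considered in Step 2.

**Step 4: Small sets give a large variance.** Let $a,b\in B$ and $|B|\le hK/(4\Delta)$. Any union of components of $H-B$ has at most $hK/4$ edges of $H$ leaving it. By (E1), its size cannot lie in $(K/4,K]$.

Also by (E1), $H$ has more than $K$ vertices, so $H-B$ has more than $3K/4$. Adding components one at a time shows that some component $D$ has more than $K/4$ vertices, and hence more than $K$. By (E2), $|V(H)\setminus D|\le K$.

Let $C$ be the component of $G(V\setminus B)$ that contains $D$. The separation $(V\setminus C,\,C\cup\partial C)$ satisfies the assumptions of Step 2, with $S=\partial C$. Every function of $X_S$ belongs to $T_B$. Thus (6.4) gives $\tau_B\ge1-\varepsilon$, which is (ii).

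Finally, let $|B|\le c_1\log K$, and take the separation of Proposition 5.1. For almost every $\theta$, the space $E_\theta[T\mid X_{V_1}]$ contains every function of $X_S$. By Lemma 1.2 and (6.4),
$$\kappa_B\ge\kappa_{V_1}\ge\operatorname{Var}_\theta E_\theta[f\mid X_S]\ge1-\varepsilon .$$
There are finitely many sets $B$, so one null set serves for all of them. This proves (iii) and completes the proof of Theorem 3.1. □

We have not determined how far the condition on the levels in Theorem 2.1 can be weakened, or whether the bound $c_1\log K$ in Theorem 3.1(iii) can be improved. No claim is made for Gaussian or mixed models.
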